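# Learning Curves of Kernel Ridge Regression down to Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel eigenvalues decay like $i^{-\beta}$, the learning curve of kernel ridge regression is known for $\lambda\asymp n^{-\theta}$ with $\theta<\beta$. For weaker regularization the known bounds do not match, unless the eigenfunctions are modelled by Gaussian-like variables. We determine this part of the curve for kernels whose RKHS is a Sobolev space, such as Laplace, Matérn and neural tangent kernels. In dimension at least three, we find the bias and the variance up to constant factors, for every square-integrable target and every $\lambda\in[0,1]$. In particular, interpolation has variance of constant order, and it attains the predicted noiseless rate for misspecified targets. Both conclusions can fail in lower dimensions. With the same eigenvalue decay, the variance of interpolation can have order $\log n$ in dimension two and $n^{1+o(1)}$ in dimension one, where even the noiseless error can diverge.

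## 1 Introduction

Kernel ridge regression (KRR) is a standard model for wide neural networks [12], which are usually trained until they nearly fit the data. One therefore wants its learning curve, the exact order of the excess risk as a function of the sample size $n$ and the regularization parameter $\lambda$, all the way down to $\lambda=0$.

Calculations that replace the eigenfunctions by independent Gaussians give a simple prediction [3, 8, 19]. If the eigenvalues decay like $i^{-\beta}$, the order of the risk stops changing once $\lambda$ falls below $n^{-\beta}$. Interpolation should then overfit in a *tempered* way, with risk comparable to the noise level $\sigma^2$.

Li, Zhang and Lin [17] proved the predicted curve for $\lambda\asymp n^{-\theta}$, $\theta<\beta$, without the Gaussian assumption. For $\theta\ge\beta$ they obtained one-sided bounds, each with a loss of $n^{\epsilon}$. The noisy risk is at least $\sigma^2n^{-\epsilon}$, and the noiseless risk is at most $n^{-\min(s,2)\beta+\epsilon}$ when the relative smoothness $s$ exceeds one. They conjectured that the variance follows the Gaussian prediction and that the noiseless bound extends to $s<1$.

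This paper proves both conjectures for Sobolev kernels in dimension at least three. It also shows that both are false under the assumptions of [17] alone.

### 1.1 Our contributions

Let the reproducing kernel Hilbert space (RKHS) be the Sobolev space $H^m$ in dimension $d$, so that $\beta=2m/d$. Let $T$ be the integral operator of the kernel and $f^*$ the target. For $d\ge3$ we prove that the excess risk satisfies

$$
R(\lambda)\asymp \big\|\lambda_*(T+\lambda_*)^{-1}f^*\big\|_{L^2}^2+\sigma^2\frac{\lambda_*^{-1/\beta}}{n},\qquad \lambda_*=\lambda+n^{-\beta},
$$

in expectation and in probability (Theorem 3.1). The constants do not depend on $n$, $\lambda$, $\sigma$ or $f^*$, and no logarithm is lost.

- In the noisy case, this gives a matching upper bound throughout the nearly interpolating regime (Corollary 3.2).
- In the noiseless case, it gives the exact order for every $s>0$. The lower bound holds for each individual target (Corollary 3.4).
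- For $d\le2$ the formula remains valid if $\lambda\gtrsim n^{-\beta}$ or if the kernel is rough enough. For smoother kernels we find the rate at which the variance diverges (Theorem 3.3), and in dimension one we construct a target with divergent bias (Theorem 3.5).

### 1.2 Related works

For $\theta<\beta$, Li, Gan, Shi and Lin [16] refined the curve of [17] to an asymptotic equivalence and extended it to other spectral algorithms. Sharp results for smaller $\lambda$ are available under independence or concentration assumptions on the eigenfunctions [7, 20]. These assumptions are not known to hold for Sobolev kernels in fixed dimension.

For such kernels, inconsistency of interpolation was proved in increasing generality by Rakhlin and Zhai [22], Buchholz [4] and Haas et al. [11]. Karhadkar et al. [14] treated non-Hilbert Sobolev spaces. These are all lower bounds. The closest upper bound we know is that of Barzilai and Shamir [1], who bound the variance of interpolation by $\sigma^2n^{2(\beta-1)}$ up to logarithms. They also observed numerically that Gaussian predictions can be too optimistic in low dimension. In dimension one, Joshi, Vardi and Srebro [13] showed that linear splines are tempered, while uneven spacing of the sample makes minimum-norm ReLU networks catastrophic in $L^2$.

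For noiseless data, Long, Peng and Wu [18] obtained optimal rates up to logarithms, including misspecified targets when $\lambda$ is tuned. They also proved saturation on spheres and tori. For Sobolev kernels with $d\ge 3$, our result removes the logarithms, covers every $\lambda\in[0,1]$, and is two-sided for every target.

Several of our tools have precedents. Bump functions adapted to the sample appear in [22, 4]. Sampling inequalities go back to work such as [21], and the use of a locally varying radius follows Krieg and Sonnleitner [15]. The recursion in Lemma A.2 is close in spirit to Sollich's approximation of learning curves [23] and to the analysis of randomly pivoted Cholesky [6].

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the domain, the marginal distribution, the kernel and any parameters stated to be fixed. We write $O_{\mathbb P},\Omega_{\mathbb P},\Theta_{\mathbb P}$ for orders in probability. A superscript "poly" allows a loss of $n^\epsilon$ for every $\epsilon>0$. We put $[n]=\{1,\dots,n\}$, $k_x=k(x,\cdot)$ and $L^2=L^2(\mu)$.

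## 2 Preliminaries

Let $(x_i,y_i)$, $i\in[n]$, be i.i.d. with $x_i\sim\mu$ on $\mathcal X$ and $y_i=f^*(x_i)+\varepsilon_i$. We assume $f^*\in L^2$, $\mathbb E[\varepsilon_i\mid x_i]=0$ and $\mathbb E[\varepsilon_i^2\mid x_i]=\sigma^2$. Let $k$ be a kernel with RKHS $\mathcal H$, and write $X=(x_1,\dots,x_n)$ and $\mathbb K=(k(x_i,x_j))_{ij}$. The KRR estimator is

$$
\hat f_\lambda=\sum_{i=1}^n\alpha_ik_{x_i},\qquad \alpha=(\mathbb K+n\lambda)^{-1}y .
$$

The case $\lambda=0$ is minimum-norm interpolation. Write $\hat f_\lambda=\sum_iy_iu_i$, where the functions $u_i$ depend only on $X$ and $\lambda$. Then

$$
R(\lambda):=\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\mid X\big]=\mathbf{Bias}^2(\lambda)+\mathbf{Var}(\lambda),
$$

$$
\mathbf{Bias}^2(\lambda)=\Big\|f^*-\sum_if^*(x_i)u_i\Big\|_{L^2}^2,\qquad \mathbf{Var}(\lambda)=\sigma^2\sum_i\|u_i\|_{L^2}^2 .
$$

### 2.1 The integral operator

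Let $Tf=\int k_xf(x)\,d\mu(x)$, with eigenvalues $\lambda_i$ and $L^2$-orthonormal eigenfunctions $e_i$. We also regard $T$ as an operator on $\mathcal H$, where $\langle u,Tu\rangle_{\mathcal H}=\|u\|_{L^2}^2$. The approximation error at level $t>0$ is

$$
\mathcal A(t)=\|t(T+t)^{-1}f^*\|_{L^2}^2 .
$$

### 2.2 Sobolev kernels

**Assumption 1.** The set $\mathcal X$ is either the closure of a bounded Lipschitz domain in $\mathbb R^d$ or a closed smooth Riemannian manifold of dimension $d$. The density of $\mu$ is bounded above and away from zero. For some real $m>d/2$, we have $\mathcal H=H^m(\mathcal X)$ with equivalent norms.

We put

$$
\beta=2m/d,\qquad \nu=m-d/2,\qquad \gamma=\min(\nu,1).
$$

Assumption 1 implies the eigenvalue decay, embedding and Hölder conditions of [17]. It holds for the Matérn kernel of order $\nu$. It holds with $\nu=1/2$ for the Laplace kernel and for deep ReLU neural tangent kernels on $\mathbb S^d$ [2, 5, 11].

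## 3 Main Results

**Theorem 3.1.** *Let Assumption 1 hold and fix $c_0>0$. Let $n\ge4$, $\lambda\in[0,1]$ and $\lambda_*=\lambda+n^{-\beta}$. Suppose that*

$$
d>2\gamma\qquad\text{or}\qquad\lambda\ge c_0n^{-\beta}.
$$

*Then, for every $f^*\in L^2$,*

$$
\mathbb E\,\mathbf{Bias}^2(\lambda)\le C\mathcal A(\lambda_*),\qquad \mathbb E\,\mathbf{Var}(\lambda)\le C\sigma^2\frac{\lambda_*^{-1/\beta}}n .
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbf{Bias}^2(\lambda)\ge c_\delta\mathcal A(\lambda_*),\qquad \mathbf{Var}(\lambda)\ge c_\delta\sigma^2\frac{\lambda_*^{-1/\beta}}n .
$$

*The constants $C,c_\delta>0$ do not depend on $n,\lambda,\sigma,f^*$.*

The condition $d>2\gamma$ holds for all $d\ge3$. It also holds for $d=2$, $\nu<1$, and for $d=1$, $\nu<1/2$.

To state rates we use the source condition of [17].

**Assumption 2.** For some $s>0$, $f^*=\sum_ia_i\lambda_i^{s/2}i^{-1/2}e_i$ with $|a_i|\asymp1$.

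Under this assumption, as $t\to0$, we have $\mathcal A(t)\asymp t^{\min(s,2)}$ for $s\ne2$ and $\mathcal A(t)\asymp t^2\log(1/t)$ for $s=2$ [17, Lemma A.3]. Below, $\lambda\asymp n^{-\theta}$ with $\theta\in(0,\infty]$, where $\theta=\infty$ means $\lambda=0$. We put $\bar\theta=\min(\theta,\beta)$. Both corollaries follow by substitution in Theorem 3.1.

### 3.1 Noisy case

**Corollary 3.2.** *Under Assumptions 1 and 2, if $d>2\gamma$ or $\theta\le\beta$, then*

$$
R(\lambda)=\Theta_{\mathbb P}\Big(n^{-\min(s,2)\bar\theta}(\log n)^{\mathbf 1\{s=2\}}+\sigma^2n^{-(1-\bar\theta/\beta)}\Big).
$$

In low dimension the curve has a further regime.

**Theorem 3.3.** *Let Assumption 1 hold and let $\theta\in(\beta,\infty]$. Put $t_n=(\lambda n^\beta)^{1/(2\gamma)}+1/n$.*

*(i) If $d=2$ and $\nu>1$, then $\mathbf{Var}(\lambda)=\Theta_{\mathbb P}(\sigma^2\log n)$.*

*(ii) If $d=1$ and $\nu>1$, then $\mathbf{Var}(\lambda)=\Omega_{\mathbb P}(\sigma^2/t_n)$ and $\mathbf{Var}(\lambda)=O^{\rm poly}_{\mathbb P}(\sigma^2/t_n)$. Here $1/t_n\asymp n^{\min\{(\theta-\beta)/2,\,1\}}$.*

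*(iii) If $k$ is translation invariant on the circle $\mathbb R/\mathbb Z$, then*

$$
\mathbf{Var}(\lambda)=\begin{cases}\Theta_{\mathbb P}(\sigma^2),&1/2\le\nu<3/4,\\ \Theta_{\mathbb P}(\sigma^2\log n),&\nu=3/4,\\ \Theta_{\mathbb P}(\sigma^2t_n^{3-4\nu}),&3/4<\nu<1,\\ \Theta^{\rm poly}_{\mathbb P}(\sigma^2/t_n),&\nu=1.\end{cases}
$$

### 3.2 Noiseless case

**Corollary 3.4.** *Under Assumptions 1 and 2, let $\sigma=0$, $d>2\gamma$ and $\theta\in[\beta,\infty]$. Then, for every $s>0$,*

$$
R(\lambda)=\Theta_{\mathbb P}\big(n^{-\min(s,2)\beta}(\log n)^{\mathbf 1\{s=2\}}\big).
$$

Some restriction on the dimension is needed here too.

**Theorem 3.5.** *Let $\mu$ be uniform on the circle, and let $k$ be a translation invariant kernel satisfying Assumption 1 with $\beta>3$. Let $\theta\in[\beta+3,\infty]$, $s>0$ and $0<c<1-2s\beta^2/(\beta-3)$. There is an $f^*$ satisfying Assumption 2 such that*

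$$
\limsup_{n\to\infty}\mathbb P\big(\mathbf{Bias}^2(\lambda)\ge n^c\big)>0 .
$$

### 3.3 Discussion

Our class of kernels is narrower than the abstract class of [17]. Theorem 3.3 shows why an additional assumption is unavoidable. For $\beta=4$, the variance of interpolation has order $\sigma^2$ when $d=3$, order $\sigma^2\log n$ when $d=2$, and order $\sigma^2n^{1+o(1)}$ when $d=1$. All three examples satisfy the assumptions of [17], so those assumptions do not determine the curve beyond $\theta=\beta$.

For the neural tangent kernels of Section 2.2, the variance of interpolation is $\Theta_{\mathbb P}(\sigma^2)$ on every sphere. Theorem 3.1 covers $d\ge2$, and Theorem 3.3(iii) covers $d=1$.

Random points lose a logarithm in the worst-case $L^2$ error over the unit ball of $H^m$ [15]. Theorem 3.1 shows that a target fixed before sampling does not suffer this loss.

## 4 Proof sketch

Near interpolation, the empirical covariance operator does not concentrate at the required scale. We work with the geometry of the sample, which has two kinds of defects: clusters and holes.

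*Clusters.* Measure distances in units of $n^{-1/d}$. Separating a point from a neighbour at distance $\delta$ multiplies the squared Sobolev norm by at most $C\delta^{-2\gamma}$. We use a bump when $\nu<1$ and an affine function otherwise. This cost is integrable exactly when $d>2\gamma$ (Lemma A.1).

*Holes.* A sampling inequality at the scale of the largest hole would lose logarithms. We instead insert a fixed number of new points into a hole and compare the two estimators. The changes caused by different holes satisfy a Bessel inequality, so large holes carry little of the expected error (Lemma A.3).

These facts, with a bound on the expected residual (Lemma A.2), control the error for targets in $L^2$ and in the range of $T$. Writing $f^*=Tg+\lambda_*g$ gives the upper bound. For the lower bound on the bias, we show that a very small error would force the relevant coefficients $\alpha_i$ to be small. The estimator could then not approximate $f^*$ better than $\mathcal A(\lambda_*)$ allows. The divergence in low dimension comes from isolated close pairs.

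## 5 Conclusion

For Sobolev kernels in dimension at least three, the order of the risk is obtained from the regularized formula by replacing $\lambda$ with $\lambda+n^{-\beta}$. Close pairs break this rule in dimensions one and two.

We have not identified limiting constants or the full bias curve when $d\le2\gamma$ and $\theta>\beta$. For $d=2$, $\nu=1$, our proofs only place the variance between $\sigma^2$ and $\sigma^2\log n$. The range $d=1$, $1/2\le\nu\le1$ is treated only for translation invariant kernels.

## Appendix A. Detailed proofs

We use the radius $r_0$, the nets $Z_r$ and the cutoffs $\chi_{z,r}$ of Appendix B. Fix an integer $J>\beta$ and put

$$
\tau=n\lambda,\quad \omega=\lambda n^\beta,\quad N=\lambda_*^{-1/\beta}\le n,\quad n_0=\lfloor n/2\rfloor,\quad h=r_0n^{-1/d},\quad \rho=r_0(\lambda_*/3)^{1/(2m)}.
$$

Thus $h^{-2\nu}\asymp n^{\beta-1}$ and $\rho^d\asymp1/N$. We keep $\tau$ fixed when observations are added or deleted. Lemmas A.1–A.3 hold for $n\ge3$ and $\lambda\le2$, in every dimension. They therefore also apply to $n-1$ observations with the same $\tau$, which changes $\lambda_*$ by a bounded factor.

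### A.1 Ridge regression as interpolation

Let $\mathcal G=\mathcal H\oplus\ell^2$, and identify $f\in\mathcal H$ with $(f,0)$. Norms and inner products without a subscript are those of $\mathcal G$. Put $\psi_i=(k_{x_i},\sqrt\tau\,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. These vectors are almost surely linearly independent.

For an index set $S$, let $F_S$ be the minimum-norm solution of $\langle F,\psi_i\rangle=y_i$, $i\in S$. It lies in the span of these $\psi_i$, and its first component $\hat f_S$ is the KRR estimator based on $S$. If $S'\subset S$, then $F_{S'}$ is an orthogonal projection of $F_S$. A subscript $l$ abbreviates $S=[l]$.

For labels $y_i=f(x_i)$ with $f\in\mathcal H$, the vector $F_S$ is the projection of $f$ onto that span. Define $P_Sf=f-\hat f_S$. Then $0\preceq P_S\preceq I$ on $\mathcal H$, the operator $P_S$ fixes functions vanishing at all $x_i$, $i\in S$, and

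$$
\langle f,P_Sf\rangle=\|f-F_S\|^2=\min_c\Big\{\Big\|f-\sum_{i\in S}c_ik_{x_i}\Big\|^2+\tau|c|^2\Big\}.\tag{1}
$$

Put $K_i=P_{[n]\setminus i}k_{x_i}$ and $\kappa_i=K_i(x_i)$. The component of $\psi_i$ orthogonal to the other $\psi_j$, $j\le n$, has first entry $K_i$ and squared norm $\tau+\kappa_i$. Hence

$$
u_i=\frac{K_i}{\tau+\kappa_i},\qquad \hat f_n=\hat f_{[n]\setminus i}+\alpha_iK_i,\qquad \alpha_i=\frac{y_i-\hat f_{[n]\setminus i}(x_i)}{\tau+\kappa_i}.\tag{2}
$$

Consider a sample of size $l\le n+J$. Put $\delta_{ij}=\operatorname{dist}(x_i,x_j)/h$, and call $j\ne i$ a *neighbour* of $i$ if $\delta_{ij}<1$. For a sufficiently large constant $C_0$, define

$$
M_i=\prod_{j\text{ neighbour of }i}C_0\delta_{ij}^{-2\gamma},\qquad \bar M_i=\min(M_i,1+1/\omega).
$$

**Lemma A.1.** *There are $w_i\in\mathcal H$ and $W_i\in\mathcal G$ with $w_i(x_j)=\langle W_i,\psi_j\rangle=\mathbf 1\{i=j\}$ such that, for all $c\in\mathbb R^l$,*

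$$
\Big\|\sum_ic_iw_i\Big\|^2\lesssim n^{\beta-1}\sum_ic_i^2M_i,\qquad \Big\|\sum_ic_iW_i\Big\|^2\lesssim\frac1{n\lambda_*}\sum_ic_i^2\bar M_i .\tag{3}
$$

*Moreover, $\mathbb E[M_i^p\mid x_i]\le C_p$ whenever $0<p<d/(2\gamma)$.*

*Proof.* Use normal coordinates at $x_i$, rescaled by $h$, and let $\xi_j$ be the position of neighbour $j$. With $\chi$ as in Appendix B, put

$$
\phi_j(\xi)=\chi(\xi/|\xi_j|)\quad\text{if }\nu<1,\qquad \phi_j(\xi)=1-\frac{\xi\cdot\xi_j}{|\xi_j|^2}\quad\text{if }\nu\ge1 .
$$

Then $\phi_j(0)=1$ and $\phi_j(\xi_j)=0$. The $H^m$ norm of $\phi_j$ on the unit ball is $O(\delta_{ij}^{-\gamma})$.

Let $w_i=\chi\prod_j\phi_j$ in these coordinates, and let $q_i$ be the number of neighbours. Since $H^m$ is an algebra and $1+q_i\le2^{q_i}$, a suitable $C_0$ gives

$$
(1+q_i)\|w_i\|_{H^m}^2\lesssim h^{-2\nu}M_i .
$$

Group the indices according to the nearest point of $Z_{h/2}$. The group containing $i$ has at most $1+q_i$ members. Cauchy–Schwarz within groups and Lemma B.1(c) between groups prove the first inequality.

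Take $W_i=w_i$ if $M_i\le1/\omega$, and $W_i=(0,\tau^{-1/2}\mathbf e_i)$ otherwise. The second inequality follows because $n\lambda_*=n^{1-\beta}(1+\omega)$ and $M_i\ge1$.

Finally, $\int_0^1\delta^{d-1-2\gamma p}\,d\delta<\infty$. Independence therefore gives $\mathbb E[M_i^p\mid x_i]\le(1+C_p'/n)^{l-1}$. ∎

### A.2 Approximation results

Lemma B.1(a) gives $u(x)^2\lesssim t^{-1/\beta}(\|u\|_{L^2}^2+t\|u\|^2)$ for all $t>0$. Equivalently,

$$
\langle k_x,(T+t)^{-1}k_x\rangle\lesssim t^{-1/\beta}.\tag{4}
$$

**Lemma A.2.** *We have $\mathbb EP_{n_0}\preceq C\lambda_*(T+\lambda_*)^{-1}$.*

*Proof.* By (4) and the boundedness of $k$,

$$
\langle k_x,(I+aT)^{-1}k_x\rangle\le q(a):=C(1+a)^{-(1-1/\beta)}\qquad(a\ge0).
$$

Define $a_0=0$ and $a_{l+1}=a_l+(\tau+q(a_l))^{-1}$. We claim that $\mathbb EP_l\preceq(I+a_lT)^{-1}$. This is clear for $l=0$.

Assume it for $l$, and write $A=(I+a_lT)^{-1}$, $b=a_{l+1}-a_l$ and $x=x_{l+1}$. By (1), for every $c$,

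$$
\langle f,P_{l+1}f\rangle\le\langle f-ck_x,P_l(f-ck_x)\rangle+\tau c^2 .
$$

Choose $c=b(Af)(x)$, which does not depend on $x_1,\dots,x_l$. Taking expectations gives

$$
\mathbb E\langle f,P_{l+1}f\rangle\le\langle f,Af\rangle-b\|Af\|_{L^2}^2=\langle f,(A-bATA)f\rangle\le\langle f,(A^{-1}+bT)^{-1}f\rangle .
$$

This proves the claim.

If $\tau\ge q(a_l)$ for some $l\le n_0/2$, all later increments are at least $1/(2\tau)$, so $a_{n_0}\gtrsim1/\lambda$. Otherwise, $(1+a_l)^{1/\beta}$ increases by at least a fixed positive constant at each step $l\le n_0/2$, so $a_{n_0}\gtrsim n^\beta$. In both cases $a_{n_0}\gtrsim1/\lambda_*$. ∎

**Lemma A.3.** *Let the pairs $(x_i,y_i)$, $n_0<i\le n+J$, be i.i.d. with $x_i\sim\mu$. Let the first $n_0$ pairs be independent of these and have distinct inputs, but be otherwise arbitrary. For every fixed $f\in\mathcal H$,*

$$
\mathbb E\|\hat f_n-f\|_{L^2}^2\lesssim\mathbb E(y_n-f(x_n))^2+\lambda_*\mathcal D,
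$$

*where $\mathcal D=\mathbb E\big[\|F_{n+J}-f\|^2+\|F_{n+J}-F_{n_0}\|^2\big]$.*

*Proof.* Put $I=[n]\setminus[n_0]$, $I^+=[n+J]\setminus[n_0]$ and $\eta_i=y_i-f(x_i)$. Let $\ell=\lceil n\rho^d\rceil\asymp n\rho^d$. We use the scales $r=\rho,2\rho,4\rho,\dots$ not exceeding $r_0$.

Call a cell from Lemma B.1(b) *sparse* for an index set $I'$ if it contains fewer than $\ell$ points indexed by $I'$. Call $(z,r)$ *full* for $I'$ if none of its cells is sparse. At the largest scale, declare every $(z,r)$ full.

**Step 1: a local inequality.** For $U=(u,\zeta)\in\mathcal G$, put

$$
\mathcal E'_{z,r}(U)=\mathcal E_{z,r}(u)+\sum_{i:\,x_i\in B(z,r)}\zeta_i^2 .
$$

Then $\sum_{z\in Z_r}\mathcal E'_{z,r}(U)\lesssim\|U\|^2$. If $(z,r)$ is full for $I'$, we have

$$
\|u\|_{L^2(B(z,4r))}^2\lesssim r^{2m}\mathcal E'_{z,r}(U)+\frac{r^d}\ell\sum_{i\in I':\,x_i\in B(z,r)}\langle U,\psi_i\rangle^2 .\tag{5}
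$$

At the largest scale this is trivial, because $r\asymp1$. At other scales, choose $\ell$ points in each cell and average Lemma B.1(b) over the resulting $\ell$ tuples. Then use $u(x_i)^2\le2\langle U,\psi_i\rangle^2+2\tau\zeta_i^2$ and $r^d\tau/\ell\lesssim r^d\rho^{2m-d}\le r^{2m}$.

**Step 2: a cover.** For $r>\rho$, let $\mathcal P_r$ consist of the pairs $(z,Q)$ in which $z\in Z_r$ and $Q$ is a cell of some $(z',r/2)$ with $z'\in Z_{r/2}$ and $\operatorname{dist}(z,z')<3r/2$. Then $Q\subset B(z,2r)$, $\mu(Q)\gtrsim r^d$, and each $z$ occurs in $O(1)$ pairs. Call $(z,Q)$ *active* for $I'$ if $(z,r)$ is full and $Q$ is sparse.

For each $x\in\mathcal X$, take the first scale at which the net point nearest to $x$ is full for $I$. This shows that $\mathcal X$ is covered by the full balls $B(z,\rho)$ together with the balls $B(z,r)$ of the active pairs.

Apply (5) on these balls with $U=F_n-f$, for which $\langle U,\psi_i\rangle=\eta_i$. Since $\|F_{n+J}-F_n\|\le\|F_{n+J}-F_{n_0}\|$, the scale $\rho$ contributes $O(\lambda_*\mathcal D+\mathbb E\eta_n^2)$ in expectation.

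**Step 3: inserting points.** Fix $r>\rho$ and $(z,Q)\in\mathcal P_r$. Put

$$
G(I')=\mathbf 1\{(z,Q)\text{ is active for }I'\}\;\mathcal E'_{z,r}(F_{[n_0]\cup I'}-f).
$$

Independence and exchangeability give

$$
\binom{|I|+J}{J}\mu(Q)^J\,\mathbb EG(I)=\mathbb E\sum_{S\subset I^+,\,|S|=J}\mathbf 1\{x_i\in Q\ \text{for all } i\in S\}\,G(I^+\setminus S).\tag{6}
$$

If any summand is nonzero, then $Q$ contains fewer than $\ell+J$ points of $I^+$. There are therefore $O(\ell^J)$ nonzero summands.

Let $S$ index a largest summand, and set $V_{z,Q}=F_{n+J}-F_{[n+J]\setminus S}$. Set $V_{z,Q}=0$ if all summands vanish. Then

$$
\mathbb EG(I)\lesssim(\rho/r)^{dJ}\,\mathbb E\big[\mathcal E'_{z,r}(F_{n+J}-f)+\|V_{z,Q}\|^2\big].\tag{7}
$$

The same argument, with $G$ the indicator of sparsity, gives $\mathbb P(Q\text{ is sparse})\lesssim(\rho/r)^{dJ}$. This also holds with one index deleted from $I$.

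**Step 4: a Bessel inequality.** Put $\Delta=F_{n+J}-F_{n_0}$. We claim that

$$
\sum_{(z,Q)\in\mathcal P_r}\|V_{z,Q}\|^2\lesssim\|\Delta\|^2 .\tag{8}
$$

Let $V=V_{z,Q}=(v,\zeta)$ be nonzero, with associated set $S$. It is orthogonal to $\psi_i$ for $i\notin S$. Since $(z,r)$ is full for $I^+\setminus S$, (5) gives $\|v\|_{L^2(B(z,4r))}\lesssim r^m\|V\|$. Define

$$
\tilde V=\big(\chi_{z,4r}v,\ (\chi_{z,4r}(x_i)\zeta_i)_i\big).
$$

Lemma B.1(c) and bounded overlap give $\|\sum\tilde V_{z,Q}\|^2\lesssim\sum\|V_{z,Q}\|^2$.

The cutoff equals one on $Q$, so $\langle\tilde V,\psi_i\rangle=\chi_{z,4r}(x_i)\langle V,\psi_i\rangle=\langle V,\psi_i\rangle$ for every $i\le n+J$. Also, $V$ is orthogonal to both $F_{[n+J]\setminus S}$ and $F_{n_0}$. Hence

$$
\langle\Delta,\tilde V\rangle=\langle\Delta,V\rangle=\|V\|^2 .
$$

Summing over $\mathcal P_r$ and applying Cauchy–Schwarz proves (8).

**Step 5: summation.** By (7) and (8), the first term of (5), summed over the active pairs of scale $r$, has expectation $O(r^{2m}(\rho/r)^{dJ}\mathcal D)$.

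For the second term, note that sparsity for $I$ implies sparsity for $I\setminus\{i\}$, and the latter event is independent of $(x_i,y_i)$. The expected sum is therefore at most

$$
C\,\frac{nr^d}{\ell}(\rho/r)^{dJ}\,\mathbb E\eta_n^2\lesssim(\rho/r)^{d(J-1)}\mathbb E\eta_n^2 .
$$

Both bounds sum geometrically over $r$, because $dJ>2m$ and $J>1$. Since $\rho^{2m}\asymp\lambda_*$, the lemma follows. ∎

### A.3 The upper bounds in Theorem 3.1

Let $\Lambda=\sup_x\mathbb E[\bar M_1\mid x_1=x]$, computed for $n+J$ points. For any i.i.d. pairs with $x_i\sim\mu$, comparison with $\sum_iy_iW_i$ gives

$$
\mathbb E\|F_{n+J}\|^2\lesssim\Lambda\lambda_*^{-1}\mathbb Ey_1^2 .
$$

Lemma A.3 with $f=0$ then gives

$$
\mathbb E\|\hat f_n\|_{L^2}^2+\lambda_*\mathbb E\|F_n-F_{n_0}\|^2\lesssim\Lambda\,\mathbb Ey_1^2 .\tag{9}
$$

For labels $y_i=f(x_i)$ with $f\in\mathcal H$, Pythagoras' theorem gives $\mathcal D=\mathbb E\langle f,P_{n_0}f\rangle$. By Lemmas A.2 and A.3,

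$$
\mathbb E\|P_nf\|_{L^2}^2+\lambda_*\mathbb E\|F_n-F_{n_0}\|^2\lesssim\lambda_*^2\langle f,(T+\lambda_*)^{-1}f\rangle .\tag{10}
$$

In particular, (4) gives

$$
\mathbb E\big[\|K_i\|_{L^2}^2\mid x_i\big]\lesssim\lambda_*^2N .\tag{11}
$$

Estimates (9)–(11) hold in every dimension.

Under the hypothesis of Theorem 3.1, there is $p>1$ such that

$$
\mathbb E[\bar M_i^p\mid x_i]\lesssim1 .\tag{12}
$$

If $d>2\gamma$, this follows from Lemma A.1. If $\omega\ge c_0$, then $\bar M_i$ is bounded. In either case $\Lambda\lesssim1$.

Put $g=(T+\lambda_*)^{-1}f^*$. Then $f^*=Tg+\lambda_*g$ and $\mathcal A(\lambda_*)=\lambda_*^2\|g\|_{L^2}^2$. Apply (9) to the labels $\lambda_*g(x_i)$, and apply (10) to $Tg$, using $\langle Tg,(T+\lambda_*)^{-1}Tg\rangle\le\|g\|_{L^2}^2$. By linearity, for the labels $f^*(x_i)$,

$$
\mathbb E\,\mathbf{Bias}^2(\lambda)+\lambda_*\mathbb E\|F_n-F_{n_0}\|^2\lesssim\mathcal A(\lambda_*).\tag{13}
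$$

If $\lambda\le n^{-\beta}$, then $N\asymp n$, and (9) with $y_i=\varepsilon_i$ gives $\mathbb E\,\mathbf{Var}(\lambda)\lesssim\sigma^2$. If $\lambda\ge n^{-\beta}$, then (2) and (11) give

$$
\mathbb E\,\mathbf{Var}(\lambda)\lesssim\sigma^2n\lambda_*^2N/\tau^2\lesssim\sigma^2N/n .\qquad∎
$$

### A.4 The lower bound for the variance term

This argument works in every dimension. The variance is nonincreasing in $\lambda$, because $(\mathbb K+n\lambda)^{-2}$ is nonincreasing. In this subsection we may therefore take $\tau=n\lambda_*\ge N^{1-\beta}$.

Let $\phi=\chi_{x_i,\rho}$. Since $\phi(x_i)=1$, Cauchy–Schwarz and (1) give

$$
\kappa_i^{-1}\le\|\phi\|^2+\tau^{-1}\sum_{j\ne i}\phi(x_j)^2 .
$$

Hence $\mathbb E\kappa_i^{-1}\lesssim\rho^{-2\nu}+\rho^d/\lambda_*\asymp N^{\beta-1}$. By Markov's inequality, with probability at least $1-\delta/2$, at least half of the indices satisfy $\kappa_i\ge c\delta N^{1-\beta}$.

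We have $\|K_i\|^2\le\kappa_i=K_i(x_i)$. Lemma B.1(a) and (2) therefore give

$$
\|u_i\|_{L^2}^2\gtrsim\frac{\kappa_i^{(2\beta-1)/(\beta-1)}}{(\tau+\kappa_i)^2}.
$$

The right side increases with $\kappa_i$. For the indices above, it is at least $c_\delta N^{1-2\beta}/\tau^2=c_\delta N/n^2$. Summing over them proves the bound. ∎

### A.5 The lower bound for the bias term

The case $f^*=0$ is trivial, so normalize $\mathcal A(\lambda_*)=1$. Take $y_i=f^*(x_i)$ and, for $\epsilon\le1/2$, let

$$
A=\{\|f^*-\hat f_n\|_{L^2}\le\epsilon\}.
$$

We show that $\mathbb P(A)\to0$ as $\epsilon\to0$, uniformly in $n,\lambda,f^*$. The weights $M_i$ now refer to the sample of size $n$.

**Step 1: the coefficients.** For $i>n_0$ we have $\alpha_i=\langle F_n-F_{n_0},W_i\rangle$. Applying (3) with $c_i=\alpha_i/\bar M_i$ for these indices gives

$$
\sum_{i>n_0}\alpha_i^2/\bar M_i\lesssim(n\lambda_*)^{-1}\|F_n-F_{n_0}\|^2 .
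$$

Put $a=n\lambda_*\alpha_n$. By exchangeability and (13),

$$
\mathbb E[a^2/\bar M_n]\lesssim1 .\tag{14}
$$

**Step 2: a test function.** Put $\Gamma=\lambda_*(T+\lambda_*)^{-1}$ and $v=T(T+\lambda_*)^{-1}\Gamma f^*$. Then $\|v\|_{L^2}\le1$ and $\|v\|^2\le1/\lambda_*$. By Lemma B.1(a), $\|v\|_\infty^2\lesssim N$. Moreover,

$$
1=\|\Gamma f^*\|_{L^2}^2=\langle\Gamma(f^*-\hat f_n),\Gamma f^*\rangle_{L^2}+\lambda_*\sum_i\alpha_iv(x_i).
$$

On $A$, the first term on the right is at most $1/2$. Since $A$ is symmetric in the sample,

$$
\mathbb P(A)\le2\,\mathbb E\big[\mathbf 1_A|a\,v(x_n)|\big].\tag{15}
$$

**Step 3: splitting the expectation.** Let $L\ge1$ and $\eta\ge2\epsilon$. Put $g=f^*-\hat f_{n-1}$, and define

$$
G=\{M_n\le L,\ \|K_n\|_{L^2}^2\le L\lambda_*^2N\},\qquad E=A\cap G\cap\{\|g\|_{L^2}>\eta\}.
$$

Lemma A.1 and (11) give $\mathbb P(G^c\mid x_n)\lesssim L^{-1/4}$. Cauchy–Schwarz, (14), conditional Hölder and (12) then give, for some $c>0$,

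$$
\mathbb E\big[\mathbf 1_{G^c}|a\,v(x_n)|\big]\lesssim\big(\mathbb E[\bar M_n\mathbf 1_{G^c}v(x_n)^2]\big)^{1/2}\lesssim L^{-c}.
$$

The component of $\psi_n$ orthogonal to the other $\psi_j$ has inner product one with $W_n$. Thus $\tau+\kappa_n\ge\|W_n\|^{-2}\gtrsim n\lambda_*/\bar M_n$. By (2), on $G$ we have $|a|\lesssim L|g(x_n)|$. Since $g$ is independent of $x_n$, the event $G\cap\{\|g\|_{L^2}\le\eta\}$ contributes $O(L\eta)$ to (15).

On $E$ we use (14) and $\|v\|_\infty^2\lesssim N$. Altogether,

$$
\mathbb P(A)\lesssim L^{-c}+L\eta+\big(LN\,\mathbb P(E)\big)^{1/2}.\tag{16}
$$

**Step 4: the probability of $E$.** On $E$ we have $\|\alpha_nK_n\|_{L^2}\ge\eta/2$, so

$$
|\alpha_n|\ge\frac{\eta}{2\sqrt L}N^{\beta-1/2}.\tag{17}
$$

Fix $b\in(0,1)$. If $N\le bn$, then (14), (17) and Markov's inequality give

$$
N\mathbb P(E)\lesssim L^2\eta^{-2}(N/n)^2\le L^2\eta^{-2}b^2 .
$$

Now let $N>bn$. Condition on $x_1,\dots,x_{n-1}$, and write $P=P_{n-1}$. Suppose that two values $x,x'$ of $x_n$, at distance at least $bh$, both realize $E$. Let $\alpha,\alpha'$ be the corresponding values of $\alpha_n$, and put

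$$
\phi=\alpha k_x-\alpha'k_{x'},\qquad u=P\phi,\qquad q^2=\langle\phi,P\phi\rangle .
$$

By (2), $u$ is the difference of the two estimators. Hence $\|u\|_{L^2}\le2\epsilon$. Also $\|u\|\le q$.

Apply Lemma A.1 to $x_1,\dots,x_{n-1},x,x'$. It gives a function $w$ that equals one at $x$, vanishes at the other points, and satisfies $\|w\|\le H:=C_{L,b}n^{(\beta-1)/2}$. Since $Pw=w$, we get $|\alpha|=|\langle\phi,Pw\rangle|\le qH$. In the same way, $|\alpha'|\le qH$. By Lemma B.1(a),

$$
q^2=\alpha u(x)-\alpha'u(x')\lesssim qH\epsilon^{1-1/\beta}q^{1/\beta}.
$$

Thus $q\lesssim H^{\beta/(\beta-1)}\epsilon$, and $|\alpha|\le C'_{L,b}\,\epsilon\,n^{\beta-1/2}$. This contradicts (17) once $\epsilon$ is small in terms of $L,\eta,b$.

For such $\epsilon$, the values of $x_n$ realizing $E$ form a set of diameter at most $bh$. It follows that $N\mathbb P(E)\lesssim b^d$.

To finish, choose $L$ large, and then choose $\eta$, $b$ and $\epsilon$ small, in that order. By (16), $\mathbb P(A)\le\delta/2$. This completes the proof of Theorem 3.1. ∎

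### A.6 Proof of Theorem 3.3

Here $\omega\to0$, $\lambda_*\asymp n^{-\beta}$ and $\tau\asymp\omega h^{2\nu}$. For $t\le1/2$, call $i$ *$t$-paired* if it has exactly one neighbour $j$ and $\delta_{ij}\in(t/2,t]$. Lemma B.2 counts these indices.

**Lower bounds in (i) and (ii).** Let $i$ be $t$-paired. Write $(u_i,\zeta)$ for the vector $F_n$ with labels $\mathbf e_i$. Its norm is at most $\|w_i\|\lesssim h^{-\nu}/t$. The training residuals $\sqrt\tau\zeta_l$ are therefore $O(\sqrt\omega/t)$.

If $t\ge C\sqrt\omega$ with $C$ large, then $u_i(x_i)-u_i(x_j)\ge1/2$, so $\operatorname{Lip}(u_i)\gtrsim1/(th)$. Lemma B.1(a) gives

$$
\|u_i\|_{L^2}^2\gtrsim\frac1{nt^2}.
$$

By Lemma B.2, the $t$-paired indices contribute at least $c\sigma^2t^{d-2}$ to the variance, except with probability $O(1/(nt^d))$.

For $d=2$, sum over dyadic $t\in[n^{-b},1/2]$, where $0<b<\min\{(\theta-\beta)/2,1/2\}$. The classes are disjoint, and the total failure probability tends to zero. For $d=1$, take $t=Lt_n$ with $L$ large. The failure probability is then $O(1/L)$.

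**Upper bound in (i).** We refine Lemma A.1. Order the rescaled distances to the neighbours as $\delta_1\le\dots\le\delta_q$, and group the neighbours in consecutive pairs, starting with the nearest.

Consider a pair at distances $\delta\le\delta'$ with angle $\vartheta$ between them. The affine function that equals one at the origin and vanishes at both points has gradient at most $2/(\delta|\sin\vartheta|)$. Use this function or the product of the two original factors, whichever has the smaller bound. The squared norm is then at most

$$
C\delta^{-2}\min(\delta'^{-2},\sin^{-2}\vartheta),
$$

whose integral over $\vartheta$ is $O(\delta^{-2}\delta'^{-1})$. An unpaired last neighbour keeps its factor $C\delta_q^{-2}$. Estimates (3) and (9) hold with the product $M_i'$ of these factors in place of $M_i$.

Since $\delta_{2j}^{-1}\delta_{2j+1}^{-2}\le(\delta_{2j}\delta_{2j+1})^{-3/2}$, the angular integral of $M_i'$ is at most $C^q\delta_1^{-2}\prod_{j\ge2}\delta_j^{-3/2}$. Also, a neighbour with $\delta_1<\sqrt\omega$ exists with probability $O(\omega)$. For $\omega>0$ we obtain

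$$
\mathbb E\big[\min(M_i',1+1/\omega)\mid x_i\big]\lesssim1+\sum_{q\ge1}\frac{C^q}{(q-1)!}\int_{\sqrt\omega}^1\frac{d\delta}\delta\Big(\int_0^1\delta^{-1/2}d\delta\Big)^{q-1}\lesssim\log\frac1\omega .
$$

For finite $\theta$, (9) now gives $\mathbb E\,\mathbf{Var}(\lambda)\lesssim\sigma^2\log n$.

For $\lambda=0$, Lemma A.1 with $p=1/2$ gives $\max_iM_i=O_{\mathbb P}(n^2)$. Since $c^\top\mathbb K^{-1}c\le\|\sum_ic_iw_i\|^2$, we have $\mathbb K\succeq n^{-\beta-2}I$ with probability tending to one. On that event, $\mathbf{Var}(0)\le4\,\mathbf{Var}(n^{-\beta-3})$.

**Upper bound in (ii), and in (iii) for $\nu=1$.** Let $r=C\log n/n$ with $C$ large. With probability tending to one, every cell of every $(z,r)$, $z\in Z_r$, contains a sample point.

We have $\sum_lu_i(x_l)^2=|\mathbb K(\mathbb K+\tau)^{-1}\mathbf e_i|^2\le1$ and $\|u_i\|\le\|W_i\|$. Lemma B.1(b) therefore gives

$$
\mathbf{Var}(\lambda)\lesssim\sigma^2(\log n)^\beta\,\frac1n\sum_i\bar M_i .
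$$

For $p<1/2$, Lemma A.1 yields

$$
\frac1n\sum_i\bar M_i\le(\max_i\bar M_i)^{1-p}\,\frac1n\sum_iM_i^p=O_{\mathbb P}\big(\min(\omega^{-1},n^{1/p})^{1-p}\big).
$$

Taking $p$ close to $1/2$ proves the bound.

**Lower bounds in (iii).** For $\nu<3/4$, use Section A.4. For the remaining cases, note that the Fourier coefficients of $k$ have order $(1+|l|)^{-\beta}$.

Let $i$ be $t$-paired with neighbour $j$, and let $\nu<1$. By (1),

$$
\kappa_i\le\|k_{x_i}-k_{x_j}\|^2+\tau\lesssim h^{2\nu}(t^{2\nu}+\omega).
$$

The function $\phi(x)=\chi_{x_i,h}(x)(x-x_j)/h$ vanishes at every sample point except $x_i$. By (2) and Parseval's identity,

$$
\frac{\delta_{ij}}{\tau+\kappa_i}=|\langle u_i,\phi\rangle|\lesssim\|u_i\|_{L^2}\|\phi\|_{H^{2m}}\lesssim h^{1/2-2m}\|u_i\|_{L^2}.
$$

Thus $\|u_i\|_{L^2}^2\gtrsim t^{2-4\nu}/n$ for $t\ge t_n$. By Lemma B.2, scale $t$ contributes at least $c\sigma^2t^{3-4\nu}$, except with probability $O(1/(nt))$.

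For $\nu>3/4$, take $t=Lt_n$. For $\nu=3/4$, sum over dyadic $t\in[\sqrt{t_n},1/2]$. For $\nu=1$, the bound on $\kappa_i$ acquires a factor $\log n$, and the same argument loses only $\log^2n$.

**Upper bounds in (iii) for $1/2\le\nu<1$.** Put $a=1$ if $\nu>1/2$, and $a=3/4$ if $\nu=1/2$. Write $P=P_{[n]\setminus1}$. We first show that, when $\delta=\delta_{12}<1$,

$$
\mathbb E\big[\|P(k_{x_1}-k_{x_2})\|_{L^2}^2\mid x_1,x_2\big]\lesssim\delta^{2a}n^{1-2\beta}.\tag{18}
$$

We apply Lemma A.3 to the sample $x_2,\dots,x_n$, with the fixed point $x_2$ in its first half.

The Fourier coefficients of $k_{x_1}-k_{x_2}$ are $O\big(\min(1,\delta|l|/n)(1+|l|)^{-\beta}\big)$. Since $\beta<3$, the part $f$ with frequencies $|l|\le n$ satisfies $\|f\|^2\lesssim\delta^2n^{1-\beta}$. Lemma A.3, with $\mathcal D\le\|f\|^2$, gives the bound (18) for this part.

Let $g$ be the remaining part, and choose $b\in(\nu-1/2,\,2\nu-a)$. Summing Fourier coefficients gives

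$$
n\|g\|_{L^2}^2+\|g\|_\infty^2\lesssim\delta^{2a}n^{2-2\beta},
$$

$$
n\|g(\cdot+t)-g\|_{L^2}^2+\|g(\cdot+t)-g\|_\infty^2\lesssim\delta^{2a}(nt)^{2b}n^{2-2\beta}.
$$

Let $\bar g$ be the piecewise linear interpolant of $g$ at $x_2,\dots,x_{n+J}$. Let $\Delta_Ig$ be its increment over a gap $I$ between consecutive points. Then

$$
\|\bar g\|^2\lesssim\|g\|_\infty^2+\sum_I|\Delta_Ig|^2|I|^{-2\nu}.
$$

This is immediate for $m=1$. For $1<m<3/2$, apply the Slobodeckij formula to the step function $\bar g'$ and use $\int_I\int_{I^c}|x-y|^{1-2m}\,dy\,dx\lesssim|I|^{3-2m}$.

An arc of length $t$ contains none of the other random points with probability $O(e^{-cnt})$. Treating separately the gaps adjacent to $x_2$, we get

$$
\mathbb E\sum_I\frac{|\Delta_Ig|^2}{|I|^{2\nu}}\lesssim\int_0^1\big(n^2\|g(\cdot+t)-g\|_{L^2}^2+n\|g(\cdot+t)-g\|_\infty^2\big)\frac{e^{-cnt}}{t^{2\nu}}\,dt\lesssim\delta^{2a}n^{1-\beta}.
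$$

Now apply Lemma A.3 with labels $g(x_i)$ and $f=0$, for which $\mathcal D\le2\mathbb E\|\bar g\|^2$. This completes the proof of (18).

Next, $Pk_{x_2}=\tau u_2'$, where $u_2'$ is the analogue of $u_2$ for the sample without $x_1$. Lemma A.1 with $p=1/2$ gives $\Lambda\lesssim\omega^{-1/2}$. Applying (9) to independent random signs as labels gives

$$
\mathbb E\|Pk_{x_2}\|_{L^2}^2\lesssim\omega^{3/2}n^{1-2\beta}.\tag{19}
$$

This is also true for $\omega=0$, when the left side vanishes.

Let $\delta_*=\min_{j\ne1}\delta_{1j}$. A bump of radius $h\min(\delta_*,1)$ shows that $\kappa_1\gtrsim n^{1-\beta}\min(\delta_*,1)^{2\nu}$. On $\{\delta_*\ge1\}$ we use (2) and (11). On the complement we sum over the possible nearest neighbours and use (18) and (19), noting that $Pk_{x_2}$ does not depend on $x_1$. For $\eta\in(0,1)$ this gives

$$
n\,\mathbb E\big[\|u_1\|_{L^2}^2\mathbf 1\{\delta_*\ge\eta/n\}\big]\lesssim1+\int_{\eta/n}^1\frac{\delta^{2a}+\omega^{3/2}}{(\omega+\delta^{2\nu})^2}\,d\delta .
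$$

The term $\omega^{3/2}$ contributes $O(\omega^{1/(2\nu)-1/2})=O(1)$. For fixed $\eta$, the other term contributes $O(1)$, $O(\log n)$ or $O(t_n^{3-4\nu})$, according as $\nu$ is below, equal to or above $3/4$.

Finally, the probability that some pair has $\delta_{ij}<\eta/n$ is $O(\eta)$. Markov's inequality completes the proof. ∎

### A.7 Proof of Theorem 3.5

Take the trigonometric eigenbasis, and let the $a_i$ in Assumption 2 be independent random signs, independent of $X$. The series converges almost surely at each fixed point, and $\|f^*\|_{L^2}$ does not depend on the signs. Use the labels $f^*(x_i)$.

Apply Lemma B.2 with $t=\log n/n$. With probability tending to one, the sample contains a pair $x,x'$ at distance of order $n^{-2}\log n$. Select such a pair using only $X$. Given $X$, the difference $f^*(x)-f^*(x')$ is a Rademacher sum whose variance has order

$$
\sum_{l\ge1}l^{-1-s\beta}\sin^2(\pi l(x-x'))\gtrsim|x-x'|^{s\beta}.
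$$

By the Paley–Zygmund inequality, $|f^*(x)-f^*(x')|\gtrsim n^{-s\beta}$ with probability bounded away from zero.

For $p<1/2$, Lemma A.1 and subadditivity of $t\mapsto t^p$ give $\mathbb E\big(\sum_if^*(x_i)^2M_i\big)^p\lesssim n$. By (3), for every $\epsilon>0$, we have $\|F_n\|\le n^{(\beta+1)/2+\epsilon}$ with probability tending to one.

The training residuals are then at most $\sqrt\tau\|F_n\|\lesssim n^{-1/2+\epsilon}$. The hypothesis implies $s\beta<1/2$, so they are $o(n^{-s\beta})$ for small $\epsilon$. With probability bounded away from zero, we therefore have $\operatorname{Lip}(\hat f_n)\gtrsim n^{2-s\beta}/\log n$. Lemma B.1(a) gives

$$
\|\hat f_n\|_{L^2}^{1-3/\beta}\gtrsim\operatorname{Lip}(\hat f_n)\,\|\hat f_n\|^{-3/\beta}\gtrsim n^{(1-3/\beta)/2-s\beta-2\epsilon}.
$$

For small $\epsilon$ and all large $n$, this implies $\mathbf{Bias}^2(\lambda)\ge n^c$. The joint probability of this event, over the signs and the sample, is thus bounded away from zero. The reverse Fatou lemma, applied to the expectation over the signs, gives a fixed sign sequence with the stated property. ∎

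## Appendix B. Auxiliary results

When $\mathcal X$ is a domain, we extend functions to $\mathbb R^d$ by Stein's operator, which is bounded on both $L^2$ and $H^m$. Balls and norms marked $H^m$ then refer to $\mathbb R^d$, and normal coordinates are translations. Norms $L^2(B)$ on balls use the volume measure.

Fix a sufficiently small $r_0>0$. For $r\le r_0$, let $Z_r$ be a maximal $r$-separated subset of $\mathcal X$. The balls $B(z,r)$, $z\in Z_r$, cover $\mathcal X$, and the balls $B(z,8r)$ have bounded overlap.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|\xi|\le1/2\}$ and vanishes on $\{|\xi|\ge3/4\}$. Let $\chi_{z,r}$ be $\chi(\cdot/r)$ in normal coordinates at $z$. The first lemma collects standard Sobolev estimates.

**Lemma B.1.** *Let Assumption 1 hold, and let $u\in\mathcal H$ and $r\le r_0$.*

*(a) We have $\|u\|_\infty\lesssim\|u\|_{L^2}^{1-1/\beta}\|u\|_{\mathcal H}^{1/\beta}$. If $\nu>1$, then $\operatorname{Lip}(u)\lesssim\|u\|_{L^2}^{1-a}\|u\|_{\mathcal H}^a$ with $a=(d+2)/(2m)$.*

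*(b) Let $\mathcal E_{z,r}(u)$ be the squared Sobolev–Slobodeckij $H^m$ norm on $B(z,4r)$ in normal coordinates. Then $\sum_{z\in Z_r}\mathcal E_{z,r}(u)\lesssim\|u\|_{\mathcal H}^2$. Each $(z,r)$ has a fixed number of cells $Q_1,\dots,Q_D\subset\mathcal X\cap B(z,r)$, with $\mu(Q_j)\gtrsim r^d$, such that for all $\xi_j\in Q_j$,*

$$
\|u\|_{L^2(B(z,4r))}^2\lesssim r^{2m}\mathcal E_{z,r}(u)+r^d\sum_ju(\xi_j)^2 .
$$

*(c) We have $\|\chi_{z,4r}u\|_{H^m}^2\lesssim\|u\|_{\mathcal H}^2+r^{-2m}\|u\|_{L^2(B(z,4r))}^2$. If $v_z\in H^m$ is supported in $B(z,4r)$ for each $z\in Z_r$, then $\|\sum_zv_z\|_{H^m}^2\lesssim\sum_z\|v_z\|_{H^m}^2$.*

*Proof.* Part (a) consists of Gagliardo–Nirenberg inequalities.

The first claim of (b) follows from bounded overlap, after passing to a fixed finite atlas. For the second, $\mathcal X\cap B(z,r)$ contains a coordinate ball of radius $cr$. Place in it a scaled copy of a fixed set that is unisolvent for polynomials of degree less than $m$. Let the cells be balls of radius $c'r$ about these points, with $c'$ small. Every such polynomial $\pi$ then satisfies

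$$
\|\pi\|_{L^\infty(B(z,4r))}^2\lesssim\sum_j\pi(\xi_j)^2 .
$$

The Bramble–Hilbert lemma (see [9] for fractional $m$) and the Sobolev embedding provide such a $\pi$ with $\|u-\pi\|_{L^\infty(B(z,4r))}^2\lesssim r^{2m-d}\mathcal E_{z,r}(u)$. The two bounds give the claim.

The first claim of (c) follows by rescaling to the unit ball. There the $H^m$ norm is equivalent to the $L^2$ norm plus the top-order seminorm.

For the second claim, let $\|v\|_{l,r}=\|(1-r^2\Delta)^{l/2}v\|_{L^2}$, with $\Delta$ the Laplacian of the ambient space. For even integers $l\ge0$, the Leibniz rule and bounded overlap give, uniformly in $r$,

$$
\Big\|\sum_z\chi_{z,8r}g_z\Big\|_{l,r}^2\lesssim\sum_z\|g_z\|_{l,r}^2 .
$$

Interpolation extends this to $l=m$. Take $g_z=v_z$. The bound $\|v_z\|_{L^2}\lesssim r^{d/2}\|v_z\|_\infty$ and the Gagliardo–Nirenberg inequality give $\|v_z\|_{L^2}\lesssim r^m\|v_z\|_{H^m}$. Hence $\|v_z\|_{m,r}\lesssim r^m\|v_z\|_{H^m}$. Since $r^m\|v\|_{H^m}\lesssim\|v\|_{m,r}$ for every $v$, the claim follows. ∎

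**Lemma B.2.** *For $0<t\le1/2$, the number $Y$ of $t$-paired indices satisfies $\mathbb P(Y<cnt^d)\lesssim1/(nt^d)$.*

*Proof.* For $x_i$ in a fixed interior ball, the relevant annulus has measure of order $t^d/n$. The other $n-2$ points avoid $B(x_i,h)$ with probability bounded below. Hence $\mathbb EY\gtrsim nt^d$.

Deleting $x_1$ can change the status of $i\ne1$ only if $x_i\in B(x_1,h)$, the index $i$ has at most two neighbours, and one of them lies within distance $th$ of $x_i$. There are $O(1)$ such indices, because $B(x_1,h)$ is covered by $O(1)$ sets of diameter less than $h$.

By a union bound, the probability that such an index exists, or that index $1$ is $t$-paired, is $O(t^d)$. The Efron–Stein inequality [10] gives $\operatorname{Var}(Y)\lesssim nt^d$. Chebyshev's inequality finishes the proof. ∎
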